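\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}

\title{\textsc{A Large Deviation Principle for High-Dimensional Log-Concave Sample Means and the Exact Bahadur Slope of $\ell_p$-Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed dimension, Cram\'er's theorem gives the exact Bahadur slope of a test based on a norm of the sample mean. In high dimensions Cram\'er's rate function can be wrong, even for Gaussian data. We prove a large deviation principle at speed $n$ for the mean of $n$ i.i.d.\ log-concave random vectors of dimension $d \leq \exp(n^{1/200})$, with no independence, symmetry, or curvature condition. It holds for all Borel sets, up to small neighborhoods in any seminorm whose effective dimension is $O(n)$. The rate function splits a deviation into a shift, which has Cram\'er's cost, and a diffuse fluctuation, which has the same cost as for Gaussian data. Under the same conditions we obtain the exact Bahadur slope of $\ell_p$-tests for all $p \in [1,\infty]$. For the $\ell_2$-test with isotropic data and $d$ proportional to $n$, the slope equals the Gaussian one for every log-concave law up to a positive signal strength, and it can depend on the law for stronger signals.
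\end{abstract}

\section{Introduction}

\subsection{Bahadur slopes in high dimensions}\label{subsec:problem}
Suppose that we observe $\mu + \Sigma^{1/2}X_i$, $1 \leq i \leq n$, where $\Sigma$ is positive definite and $X, X_1, \ldots, X_n \in \R^d$ are i.i.d.\ with mean zero and identity covariance matrix. Write $\bar X_n = n^{-1}\sum_i X_i$. For a matrix $R \neq 0$, \citet{GF} test $H_0: R\mu = R\mu_0$ with the $\ell_p$-statistic
\[
T_{n,p} = \sqrt{n}\,\|R(\mu + \Sigma^{1/2}\bar X_n - \mu_0)\|_p .
\]
Let $\sigma = \|R\Sigma^{1/2}\|_{2\to p}$ and $h = \Sigma^{-1/2}(\mu - \mu_0)$. Then $T_{n,p} = \sigma\sqrt n\,\|h + \bar X_n\|$ for the seminorm
\begin{equation}\label{eq:seminorm}
\|z\| := \|R\Sigma^{1/2}z\|_p/\sigma .
\end{equation}
The observed significance level of the test is therefore $\exp(-n\,\mathsf{S}_n)$, where
\[
\mathsf{S}_n := \rho_n(\|h + \bar X_n\|), \qquad \rho_n(t) := -\frac1n \log \PP(\|\bar X_n\| \geq t).
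\]
We call $\mathsf{S}_n$ the Bahadur slope, omitting the customary factor two. For a fixed law in fixed dimension, Cram\'er's theorem identifies the limit of $\rho_n(t)$, at points of continuity, as
\[
I_n(t) := \inf_{\|x\| \geq t}\Lambda^*(x), \qquad \Lambda^*(x) := \sup_\theta\{\ip{\theta}{x} - \Lambda(\theta)\}, \qquad \Lambda(\theta) := \log \E e^{\ip{\theta}{X}} .
\]

For growing $d$, \citet[Section 2.4]{GF} state lower bounds on $n\mathsf{S}_n$ of order $\sqrt n\|h\|$ for log-concave data and of order $n\|h\|^2$ for strictly log-concave data. They leave the exact slope open, because no large deviation principle was available for vectors whose dimension changes with $n$. The difficulty is not only one of uniformity. If $X$ is Gaussian, $\|\cdot\|$ is Euclidean, and $d = \gamma n$, then $I_n(t) = t^2/2$, whereas $\rho_n(t) \to 0$ for all $t < \sqrt\gamma$.

Three lines of work bear on the problem. The first extends Cram\'er's theorem to a fixed law on an infinite-dimensional space \citep{DV, BZ, Wu}, or to functions whose gradients have low complexity \citep{CD, Eldan18, Austin, Augeri}. For norms, these theories concern the case in which $\|\bar X_n\|$ is typically negligible. The second gives dimension-free tail bounds for $\ell_p$-norms of log-concave vectors \citep{Paouris, LS}, which lose constant factors. The third gives Gaussian approximations with small relative error \citep[e.g.][]{FK}, which apply to moderate deviations. We address the following questions:
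\begin{itemize}
\item \emph{What replaces Cram\'er's rate function when the noise $\|\bar X_n\|$ is as large as the deviation?} (Section~\ref{subsec:ldp})
\item \emph{What is the exact Bahadur slope of an $\ell_p$-test with log-concave data, and when is the classical formula still correct?} (Sections~\ref{subsec:slope}, \ref{subsec:classical}, and \ref{subsec:lp})
\item \emph{When is the slope the same as for Gaussian data?} (Section~\ref{subsec:l2})
\end{itemize}

\subsection{A rate function with two parts}
Let $Z_n \sim N(0, I_d/n)$ be the Gaussian proxy of $\bar X_n$. For a random vector $Y \in \R^d$, let $D(Y) := H(Y \mid Z_n)/n$, where $H$ is the relative entropy of the laws. For $s > 0$ define
\[
\cY(s) := \big\{Y : \E e^{\ip{v}{Y}} \leq e^{s|v|^2/2} \text{ for all } v \in \R^d\big\},
\]
where $|\cdot|$ is the Euclidean norm. When $s$ is small, the members of $\cY(s)$ are diffuse: each fixed projection is negligible, although the norm need not be. Our rate function is
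\begin{equation}\label{eq:rate}
J_n(A) := \inf\big\{\Lambda^*(x) + D(Y) : x \in \R^d,\ Y \in \cY(n^{-1/4}),\ x + Y \in A \text{ a.s.}\big\}.
\end{equation}
Thus the sample mean reaches a set $A$ through a shift $x$ and a diffuse fluctuation $Y$. The law of the data enters only through the cost of the shift. In fixed dimension $Y$ tends to zero, and \eqref{eq:rate} reduces to Cram\'er's formula.

\subsection{Contributions and outline of the paper}
The \emph{probabilistic contribution} is the large deviation principle with rate function \eqref{eq:rate}, for log-concave data, $\log d \leq n^{1/200}$, and $\E\|Z_n\| = O(1)$ (Section~\ref{subsec:ldp}). To the best of our knowledge, the exact rate for a general log-concave law was not known when $\E\|Z_n\|$ stays away from zero, even for the Euclidean norm. The closest results that we know concern the largest eigenvalue of Wigner matrices with independent entries, where a localized and a delocalized mechanism also compete \citep{AGH, CDG}. The form of \eqref{eq:rate} also recalls the TAP representation of \citet{Subag}.

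The \emph{statistical contribution} is the exact Bahadur slope under the same conditions (Section~\ref{subsec:slope}). We evaluate it in three cases in Section~\ref{sec:cases}.

The main \emph{technical tool} is a structure result for $\Lambda$. Any large finite set of directions can be covered by relatively few translates of sets of nearly Gaussian directions (Appendix~\ref{subsec:structure}). In the central limit theorem of \citet{Klartag07} the direction is uniform on the sphere, whereas here it may have any diffuse law. This result also rules out the main danger posed by exponential tails, which is that a few large observations point in an unpredictable direction. All proofs are in Appendices~\ref{sec:proofs} and~\ref{sec:proofsaux}.

\subsection{Notation}
The dimension, the law of $X$, the seminorm, and the vector $h$ may all depend on $n$. We write $\|\cdot\|_{L^q}$ for moments, $\|\cdot\|_{op}$ for the operator norm, $\|\cdot\|_F$ for the Euclidean norm of a tensor, and $W_1, W_2$ for the Euclidean Wasserstein distances. For a Borel set $A$ we put
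\[
A^\delta := \{z : \inf\nolimits_{a \in A}\|z - a\| < \delta\}, \qquad \rho_n(A) := -n^{-1}\log\PP(\bar X_n \in A),
\]
and we abbreviate $J_n(t) := J_n(\{z : \|z\| \geq t\})$. For nondecreasing functions $f_n, g_n: \R \to [0,\infty]$ we write $f_n \preceq g_n$ if, for all $\delta, M > 0$ and all large $n$,
\[
f_n(t-\delta)\wedge M \leq g_n(t) + \delta \quad \text{for all } t .
\]
We write $f_n \simeq g_n$ if $f_n \preceq g_n$ and $g_n \preceq f_n$.

\section{Large deviations of the sample mean}

\subsection{Assumptions}
\begin{assumption}[Law of the data]\label{as:law}
The vector $X$ has mean zero and identity covariance matrix. Either (a) $X$ is log-concave, or (b) $X$ is a $K$-Lipschitz function of a standard Gaussian vector, with $K$ independent of $n$.
\end{assumption}

\begin{assumption}[Effective dimension]\label{as:norm}
The seminorm satisfies $\|z\| \leq |z|$ for all $z$, and $w_n := \E\|Z_n\|$ is bounded.
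\end{assumption}

\begin{assumption}[Ambient dimension]\label{as:dim}
$\log d \leq n^{1/200}$.
\end{assumption}

\begin{remark}[On Assumption~\ref{as:norm}]
The seminorm need not be of the form \eqref{eq:seminorm}. The first condition is a normalization, which \eqref{eq:seminorm} satisfies. The second says that the effective dimension $nw_n^2$ is $O(n)$. \citet{GF} assume $\limsup w_n/\|h\| < 1$, which implies Assumption~\ref{as:norm} when $\|h\|$ is bounded. If $R = \Sigma = I_d$, the assumption allows $d = O(n)$ for $p \leq 2$ and $d = O(n^{p/2})$ for fixed $p > 2$. For $p = \infty$ it then follows from Assumption~\ref{as:dim}.
\end{remark}

\subsection{The large deviation principle}\label{subsec:ldp}
Since the space changes with $n$, neighborhoods of sets take the place of interiors and closures.

\begin{theorem}[Cram\'er's theorem in high dimensions]\label{thm:ldp}
Suppose that Assumptions~\ref{as:law}--\ref{as:dim} hold, and fix $\delta, M > 0$. Then, uniformly over Borel sets $A \subseteq \R^d$,
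\[
J_n(A^\delta)\wedge M \leq \rho_n(A) + o(1) \qquad \text{and} \qquad \rho_n(A^\delta)\wedge M \leq J_n(A) + o(1).
\]
\end{theorem}

We deduce this from the corresponding statement for exponential integrals.

\begin{theorem}[Laplace principle]\label{thm:laplace}
Suppose that Assumptions~\ref{as:law}--\ref{as:dim} hold, and fix $L, M > 0$. Then
\[
\Psi_n(F) := \frac1n\log\E e^{nF(\bar X_n)} = \sup_{x \in \R^d,\ Y \in \cY(s)}\big\{\E F(x+Y) - \Lambda^*(x) - D(Y)\big\} + o(1),
\]
uniformly over $s \in [n^{-1/3}, n^{-1/4}]$ and over all $F$ with $|F| \leq M$ and $|F(y) - F(z)| \leq L\|y - z\|$.
\end{theorem}

\begin{remark}[On Assumption~\ref{as:dim}]\label{rem:dim}
We have not optimized the exponent $1/200$, but Theorem~\ref{thm:ldp} fails if $(\log d)/n \to \gamma > 0$. Take the $\ell_\infty$-norm and independent uniform coordinates. Their one-dimensional rate function exceeds $t^2/2$ for $t > 0$, so it exceeds $\gamma$ at some $t < \sqrt{2\gamma}$. The union bound gives $\liminf\rho_n(t) > 0$. However, $J_n(t') \to 0$ for every $t' < \sqrt{2\gamma}$: take $x = 0$, and let $Y$ be $Z_n$ conditioned on $\|Z_n\|_\infty \geq t'$.
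\end{remark}

\subsection{Exact Bahadur slope}\label{subsec:slope}
\begin{theorem}[Exact Bahadur slope]\label{thm:slope}
Suppose that Assumptions~\ref{as:law}--\ref{as:dim} hold, and let $t_n := \E\|h + Z_n\|$. Then $\rho_n \simeq J_n$. Moreover, for every sequence $f_n \simeq J_n$ and all $\delta, M > 0$, with probability tending to one,
\[
f_n(t_n - \delta)\wedge M - \delta \ \leq\ \mathsf{S}_n\wedge M \ \leq\ f_n(t_n + \delta) + \delta .
\]
In particular, suppose that $t_n \to t$ and $f_n \to f$ pointwise near $t$, where $f$ is finite and continuous at $t$. Then $\mathsf{S}_n \to f(t)$ in probability.
\end{theorem}

Through \eqref{eq:seminorm}, the theorem applies to every exponent $p \in [1,\infty]$ for which Assumption~\ref{as:norm} holds. The exponent may depend on $n$.

\section{Three evaluations of the rate function}\label{sec:cases}
Assumptions~\ref{as:law}--\ref{as:dim} are in force throughout this section.

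\subsection{Comparison with the classical rate}\label{subsec:classical}
The next result places $\Psi_n$ between the values of two simpler problems. In the first, the shift is chosen before the noise is seen. In the second, it is chosen afterwards.

\begin{proposition}\label{prop:sandwich}
Uniformly over $F$ as in Theorem~\ref{thm:laplace},
\begin{equation}\label{eq:sandwich}
\sup_x\{\E F(x + Z_n) - \Lambda^*(x)\} - o(1) \leq \Psi_n(F) \leq \E\sup_x\{F(x + Z_n) - \Lambda^*(x)\} + o(1).
\end{equation}
Consequently $I_n(\,\cdot - w_n) \preceq \rho_n \preceq I_n$. In particular, $\rho_n \simeq I_n$ if $w_n \to 0$.
\end{proposition}

Thus the classical formula for the slope is correct whenever the effective dimension is $o(n)$. When the effective dimension is of order $n$, Cram\'er's bound still controls deviations above the mean, with no loss in the constant.

\begin{remark}[Comparison with the infimum convolution inequality]
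The conjecture of \citet{LW} for symmetric log-concave laws would give a bound like the upper one in \eqref{eq:sandwich}, with $\Lambda^*(x/C)$ in place of $\Lambda^*(x)$. We obtain $C = 1$, but only for sample means, for the stated class of functions, and with an error term. We do not prove their conjecture.
\end{remark}

\subsection{The $\ell_2$-statistic}\label{subsec:l2}
For $p = 2$ we have $\|z\|^2 = \sum_k \lambda_k z_k^2$ in a suitable orthonormal basis, with $0 \leq \lambda_k \leq 1$. Define
\[
G_n(v) := \inf\Big\{\frac{1}{2n}\sum_{k=1}^d (c_k - 1 - \log c_k) : 0 < c_k \leq n^{3/4},\ \frac1n\sum_{k=1}^d\lambda_k c_k \geq v\Big\}.
\]

\begin{proposition}\label{prop:l2}
If $p = 2$, then $\rho_n \simeq f_n$ with $f_n(t) = \inf_{r \geq 0}\{I_n(r) + G_n(t_+^2 - r^2)\}$.
\end{proposition}

\begin{corollary}[Proportional dimension]\label{cor:l2}
Let $\|\cdot\|$ be the Euclidean norm, $d/n \to \gamma \in (0,\infty)$, and $|h| = O(1)$. Put $g(u) := \frac12\{u - \gamma\log(1 + u/\gamma)\}$. Then
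\[
\mathsf{S}_n = \inf_{0 \leq r \leq |h|}\big\{I_n(r) + g(|h|^2 - r^2)\big\} + o_p(1).
\]
There is an absolute constant $c > 0$ such that $\mathsf{S}_n = g(|h|^2) + o_p(1)$ for all log-concave laws whenever $|h| \leq c(1\wedge\sqrt\gamma)$.
\end{corollary}

For weak signals of constant size, the slope therefore does not depend on the law at all. This has no counterpart in fixed dimension, where skewness already changes $I_n$ near the origin. The dependence returns for strong signals. With independent Laplace coordinates, $I_n(r) \leq \sqrt2\,r$, so $\mathsf{S}_n \leq \sqrt2|h| + o_p(1)$. This is less than $g(|h|^2)$ for large $|h|$.

\subsection{Exponents larger than two}\label{subsec:lp}
\begin{proposition}\label{prop:lp}
Fix $p \in (2,\infty)$ in \eqref{eq:seminorm}, and suppose that $\|R\Sigma R'\|_{op} = O(\sigma^2)$. Then $\rho_n \simeq f_n$ with $f_n(t) = I_n\big((t_+^p - w_n^p)_+^{1/p}\big)$. If $|h| = O(1)$, then also $t_n^p = \|h\|^p + w_n^p + o(1)$.
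\end{proposition}

When $|h| = O(1)$, the two occurrences of $w_n$ cancel in Theorem~\ref{thm:slope}. The slope is then given by $I_n$ at $\|h\|$, even if the noise is larger than the signal.

\section{Discussion}
We return to the questions of Section~\ref{subsec:problem}, under Assumptions~\ref{as:law}--\ref{as:dim}.
\begin{itemize}
\item \emph{On the rate function:} Cram\'er's rate must be combined with the cost of a diffuse fluctuation. That cost is the same for all log-concave laws with a given covariance matrix.
\item \emph{On the exact slope:} It is the rate function at the point $\E\|h + Z_n\|$, in the sense of Theorem~\ref{thm:slope}. The classical formula survives when the effective dimension is $o(n)$, and in the setting of Proposition~\ref{prop:lp}.
\item \emph{On Gaussian behavior:} For the isotropic $\ell_2$-test in proportional dimension, the slope is Gaussian over a whole interval of signal strengths.
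\end{itemize}
Several problems remain open.
\begin{itemize}
\item \emph{Is $\log d = o(n)$ sufficient?} By Remark~\ref{rem:dim} this would be optimal. Our proof falls well short of it.
\item \emph{What happens at other speeds?} Our results are exact for levels $e^{-cn}$. They do not give first-order asymptotics when the slope tends to zero or infinity.
\item \emph{Can $J_n$ be computed in other cases?} For $p < 2$ with $w_n$ bounded away from zero, for example, we have only the variational formula and the bounds of Proposition~\ref{prop:sandwich}.
\end{itemize}

\newpage
\appendix
\begin{center}{\Large\textsc{Supplementary Materials}}\end{center}

\section{Technical tools}\label{sec:tools}
Assumptions~\ref{as:law}--\ref{as:dim} hold throughout, $n$ is large, and $\beta := n^{1/200}$. Thus $d \leq e^\beta$. The constants $c, C > 0$ may depend on $K$, on $\sup_n w_n$, and on the fixed parameters of a statement, such as $L$ and $M$. All $o(1)$ terms are uniform in the remaining quantities. We write $P_m$ for the law of $X_1 + \cdots + X_m$.

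\subsection{Basic properties of the data}
\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] There is $\psi$ with $1 \leq \psi^2 \leq C\beta$ such that $\mathrm{Var}f(X) \leq \psi^2\,\E|\nabla f(X)|^2$ for all smooth $f$.
\item[(ii)] If $|\theta| \leq 1$ and $2 \leq q \leq q'$, then $\|\ip{\theta}{X}\|_{L^{q'}} \leq C(q'/q)(\|\ip{\theta}{X}\|_{L^q} + \sqrt q)$. Moreover, $\Lambda(\theta) \leq C|\theta|^2$ for $|\theta| \leq c$, and $|u| \leq C(1 + \Lambda^*(u))$ for all $u$.
\item[(iii)] If $|\theta| \leq M$ and $\Lambda(\theta) \leq M$, then $\Lambda((1+c)\theta) \leq C$.
\item[(iv)] One can realize $X$ as $X^\circ + \int_0^\infty\Gamma_t\,dW_t$, where the two terms are centered and uncorrelated, $W$ is a Brownian motion, and $\E|X^\circ|^2 \leq n^{-2}$. Here $\|\Gamma_t\|_{op} \leq b(t)$ for a deterministic function with $\int b^2 \leq C\beta^3$.
\end{itemize}
\end{lemma}

We use the $L$-Lipschitz function $\Lambda_L^*(u) := \max_{|\theta| \leq L}\{\ip{\theta}{u} - \Lambda(\theta)\} \leq \Lambda^*(u)$. Its maximizer $\theta$ is unique and satisfies $\Lambda(\theta) \leq L|u|$. By (ii) and (iii), $\theta$ is interior to $\{\Lambda < \infty\}$. The first-order condition gives $\ip{\theta}{u - u'} = L|u - u'|$ for $u' := \nabla\Lambda(\theta)$, so
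\begin{equation}\label{eq:infconv}
\Lambda_L^*(u) = \Lambda^*(u') + L|u - u'|.
\end{equation}

\subsection{Nearly Gaussian directions}\label{subsec:structure}
Call a random vector $U$ \emph{$\eta$-diffuse} if
\[
\|\ip{v}{U}\|_{L^q} \leq \eta\sqrt q \qquad \text{for all } |v| \leq 1,\ 2 \leq q \leq n .
\]
Members of $\cY(s)$ are $C\sqrt s$-diffuse. Conversely, a centered vector that satisfies the bound for all $q \geq 2$ belongs to $\cY(C\eta^2)$. The bound is preserved by conditional expectations and by multiplication with a random number in $[0,1]$.

Define the tensor-valued Appell polynomials $\mathsf{A}_j$ by
\[
e^{\ip{\theta}{x} - \Lambda(\theta)} = \sum_{j \geq 0}\ip{\mathsf{A}_j(x)}{\theta^{\otimes j}}/j!
\]
for small $\theta$. Let $\kappa_j := \nabla^j\Lambda(0)$ be the cumulant tensors, and let $N$ be an even integer in $[\beta^{10}, \beta^{10}+2]$. For $\theta_0 \in \R^d$, let $\cG(\theta_0)$ be the set of all $|\theta| \leq 1$ such that
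\begin{align}
|\ip{\kappa_j}{\theta^{\otimes j}}| &\leq j!\,N^{-(j-2)/2}, && 3 \leq j \leq N, \label{eq:G1}\\
\big|\E\big[\ip{\theta_0}{X}^a\ip{\mathsf{A}_j(X)}{\theta^{\otimes j}}\big]\big| &\leq j!\,N^{-j/2}\,\|\ip{\theta_0}{X}^a\|_{L^2}, && 1 \leq a, j \leq N. \label{eq:G2}
\end{align}
These conditions say that $\ip{\theta}{X}$ is nearly Gaussian and nearly independent of $\ip{\theta_0}{X}$. They do not change when $\theta_0$ is rescaled.

\begin{lemma}[Diffuse directions are nearly Gaussian]\label{lem:typical}
Let $\theta$ be a $C\beta^{-19}$-diffuse random vector with $|\theta| \leq 1$. Then $\PP(\theta\notin\cG(\theta_0)) \leq e^{-\beta^2}$ for every deterministic $\theta_0$.
\end{lemma}

\begin{lemma}[$\Lambda$ is quadratic in these directions]\label{lem:quad}
\begin{itemize}
\item[(i)] If $\theta\in\cG(\theta_0)$, then $\Lambda(\lambda\theta) \leq C\lambda^2$ for $|\lambda| \leq c\sqrt N$.
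\item[(ii)] If $|\theta_0| \leq M$, $\tilde\theta\in M\cG(\theta_0)$, and $\Lambda(\theta_0)\wedge\Lambda(\theta_0 + \tilde\theta) \leq M$, then
\[
\Lambda(\theta_0 + \tilde\theta) = \Lambda(\theta_0) + |\tilde\theta|^2/2 + o(1).
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Decomposition of directions]\label{lem:decomp}
Let $x \in \R^d$, and let $\Theta$ be a finite subset of the unit ball with $\log\#\Theta \leq e^{2\beta}$. There is a subset $\cN$ of the unit ball with $\log\#\cN \leq \beta^{40}$ such that every $\theta\in\Theta$ can be written as
\[
\theta = \theta_0 + \tilde\theta, \qquad \theta_0\in\cN, \quad \tilde\theta\in2\cG(\theta_0), \quad |\ip{\tilde\theta}{x}| \leq |x|/\beta .
\]
\end{lemma}

\begin{lemma}[Cost of a diffuse shift]\label{lem:cost}
If $|x| \leq M$ and $U$ is $Cn^{-1/8}$-diffuse, then
\[
\E\Lambda_L^*(x + U) \leq \Lambda^*(x) + \E|U|^2/2 + o(1).
\]
\end{lemma}

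\subsection{Entropy and couplings}
We use the following standard facts \citep[see e.g.][]{DE}. The first is the Gibbs inequality,
\begin{equation}\label{eq:gibbs}
\log\int e^f\,dP \geq \int f\,dQ - H(Q\mid P).
\end{equation}
It implies that a law $\nu$ with mean $mu$ satisfies $H(\nu\mid P_m) \geq m\Lambda^*(u)$. The second is the chain rule. If $(y_j)$ is adapted to $(\cF_j)$, then
\begin{equation}\label{eq:chain}
H\big(\mathrm{Law}((y_j)_j)\mid\otimes_j\nu_j\big) \leq \sum_j\E\,H\big(\mathrm{Law}(y_j\mid\cF_{j-1})\mid\nu_j\big).
\end{equation}
Equality holds if each conditional law depends only on $y_1,\ldots,y_{j-1}$. The third is the inequality of \citet{Tal},
\begin{equation}\label{eq:T2}
W_2^2\big(\nu, N(0,aI_d)\big) \leq 2a\,H\big(\nu\mid N(0,aI_d)\big).
\end{equation}
Optimal couplings can be chosen measurably, and their restrictions remain optimal \citep[Corollary 5.22 and Theorem 4.6]{Villani}.

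\begin{lemma}[Transport]\label{lem:transport}
\begin{itemize}
\item[(i)] For every law $\nu$, $W_1(\nu, P_m) \leq \psi\,(H(\nu\mid P_m) + 2m)$.
\item[(ii)] Let $|\theta| \leq M$, $\Lambda(\theta) \leq M$, and $d\nu = e^{\ip{\theta}{\cdot} - \Lambda(\theta)}dP_1$. Then $W_2(\nu, P_1) \leq C\psi$.
\end{itemize}
\end{lemma}

\begin{lemma}[Gaussian coupling]\label{lem:clt}
For $\sqrt n \leq m \leq n$, one can couple $X_1,\ldots,X_m$ with $\zeta\sim N(0, mI_d)$ so that $\E\|X_1 + \cdots + X_m - \zeta\| \leq n^{9/10}$.
\end{lemma}

\section{Proofs of results in the main text}\label{sec:proofs}

\subsection{Proofs of Section~\ref{subsec:ldp}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:laplace}}]
We may assume that $L \geq 1$. Denote the supremum in the theorem by $V$. Split the sample into $B := \lceil\beta^8\rceil$ blocks of sizes $n_j\in[n/(2B), 2n/B]$, and put $a_j := n_j/n$. Since $Bn^{9/10} = o(n)$, Lemma~\ref{lem:clt} may be used in every block at a total cost of $o(n)$. Note that $F$ is also $L$-Lipschitz for the Euclidean norm.

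\medskip\noindent\textbf{Upper bound.}

\emph{Step 1: a nearly optimal law with diffuse fluctuations.}
Let $y_j$ be the sum of the $j$th block divided by $n$. Let $P$ be the law of $y = (y_1,\ldots,y_B)\in\R^{Bd}$. Define
\[
dQ_0 := e^{nF(\sum_jy_j) - n\Psi_n(F)}\,dP, \qquad \phi(v) := \log\int e^{\ip{v}{y}}\,dQ_0 .
\]
We have $dQ_0/dP \leq e^{2Mn}$. By Lemma~\ref{lem:basic}(ii), $\phi(v) \leq Cn$ on the ball $|v| \leq cn$. Since $\phi$ is convex and $\phi(0) = 0$, it follows that $\phi(v) \leq C|v|$ on this ball.

Let $v$ maximize $\phi(v) - |v|^2/(2\sqrt n)$ over the ball. Then $|v|^2/(2\sqrt n) \leq \phi(v) \leq C|v|$. Hence $|v| \leq C\sqrt n$, the maximizer is interior, and $\nabla\phi(v) = v/\sqrt n$. Put $dQ := e^{\ip{v}{y} - \phi(v)}dQ_0$. Maximality gives
\[
\log\E_Qe^{\ip{v'}{y - \E_Qy}} \leq |v'|^2/(2\sqrt n), \qquad |v'| \leq cn/2 .
\]
Taking $|v'| = n^{1/4}\sqrt q$ shows that $y - \E_Qy$ is $Cn^{-1/4}$-diffuse under $Q$. Furthermore, $H(Q\mid Q_0) = |v|^2/\sqrt n - \phi(v) \leq C\sqrt n$. Therefore
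\begin{equation}\label{eq:step1}
\Psi_n(F) = \E_QF\Big(\sum_jy_j\Big) - \frac{H(Q\mid P)}{n} + o(1), \qquad H(Q\mid P) \leq Cn .
\end{equation}
Since $\phi(v) \geq 0$ and $2|v| \leq cn$, we also have
\begin{equation}\label{eq:L2}
\int(dQ/dP)^2\,dP \leq e^{4Mn}\int e^{2\ip{v}{y}}dP \leq e^{Cn}.
\end{equation}

\emph{Step 2: sequential coupling.}
Following \citet{Marton}, we construct the blocks one at a time. Let $\cF_{j-1}$ be generated by all variables of the earlier blocks. Given $\cF_{j-1}$, draw $(y_j, y_j')$ from a $W_1$-optimal coupling of $Q(dy_j\mid y_1,\ldots,y_{j-1})$ and the $j$th marginal of $P$. Given $y_j'$, draw $\zeta_j\sim N(0,n_jI_d)$ according to Lemma~\ref{lem:clt}. Then $y\sim Q$, the pair $(y_j',\zeta_j)$ is independent of $\cF_{j-1}$, and
\begin{equation}\label{eq:cltsum}
\sum_j\E\|y_j' - \zeta_j/n\| = o(1).
\end{equation}
Define
\[
x_j := \E y_j/a_j, \qquad \Delta_j := y_j - a_jx_j - y_j', \qquad U_j := \E[\Delta_j\mid\cF_{j-1}]/a_j .
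\]
By Lemma~\ref{lem:basic}(ii), $y_j'$ is $Cn^{-1/2}$-diffuse. Hence $\Delta_j$ is $Cn^{-1/4}$-diffuse, and $U_j$ is centered and $CBn^{-1/4}$-diffuse. Lemma~\ref{lem:transport}(i) and \eqref{eq:chain} give
\begin{equation}\label{eq:L1}
\sum_j\E|\Delta_j| \leq 2\sum_j\E|y_j - y_j'| \leq \frac{2\psi}{n}\big(H(Q\mid P) + 2n\big) \leq C\sqrt\beta .
\end{equation}

\emph{Step 3: the martingale part is negligible.}
We claim that
\begin{equation}\label{eq:mart}
\E\Big\|\sum_j(\Delta_j - a_jU_j)\Big\| = o(1).
\end{equation}
Let $E_j := \{|\Delta_j| > 1/\beta\}$. The conditionally centered vectors $\Delta_j1_{E_j^c}$ are orthogonal in $L^2$. By \eqref{eq:L1}, their sum has second Euclidean moment at most $\beta^{-1}\sum_j\E|\Delta_j| = o(1)$. It therefore suffices to prove that $\sum_j\E[\|\Delta_j\|1_{E_j}] = o(1)$.

Write $\|z\| = \sup_{\theta\in T}\ip{\theta}{z}$, where $T$ is a subset of the unit ball with Gaussian width $\sqrt n\,w_n$. By Sudakov's inequality, $T$ has a $(1/\beta)$-net $\Theta\subseteq T$ with $\log\#\Theta \leq Cn\beta^2$. Decompose each $\theta\in\Theta$ by Lemma~\ref{lem:decomp}, with $x = 0$. Then
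\[
\|z\| \leq \omega_0(z) + \omega_1(z) + |z|/\beta, \qquad \omega_0(z) := \max_{\theta_0\in\cN}|\ip{\theta_0}{z}|, \quad \omega_1(z) := \max_{\theta\in\Theta}|\ip{\tilde\theta}{z}| .
\]
Let $q := \lceil\beta^{40}\rceil$. Since $\Delta_j$ is diffuse and $n^{-1/4} = \beta^{-50}$,
\[
\|\omega_0(\Delta_j)\|_{L^q} \leq (\#\cN)^{1/q}\,Cn^{-1/4}\sqrt q \leq C\beta^{-30}.
\]
For $\omega_1$, take $\lambda = c\sqrt N\asymp\beta^5$. Lemma~\ref{lem:quad}(i) gives
\[
\E e^{\lambda n\omega_1(y_j')} \leq 2\,\#\Theta\,e^{Cn_jN} \leq e^{Cn\beta^2}.
\]
By \eqref{eq:L2} and Cauchy--Schwarz, also $\E e^{\lambda n\omega_1(y_j)/2} \leq e^{Cn\beta^2}$. Thus $\omega_1(y_j)$ and $\omega_1(y_j')$ have $L^q$-norms at most $C(n\beta^2 + q)/(\lambda n) \leq C\beta^{-3}$. By Jensen's inequality, the same bound holds for $\omega_1(\E y_j)$. Altogether,
\[
\|(\omega_0 + \omega_1)(\Delta_j)\|_{L^q} \leq C\beta^{-3}.
\]
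By \eqref{eq:L1}, $\sum_j\PP(E_j) \leq C\beta^{3/2}$. We now use H\"older's inequality and the bound $u^{1-1/q} \leq eu + e^{1-q}$ for $u\in[0,1]$:
\[
\sum_j\E[\|\Delta_j\|1_{E_j}] \leq C\beta^{-3}\sum_j\PP(E_j)^{1-1/q} + \beta^{-1}\sum_j\E|\Delta_j| \leq C\beta^{-1/2}.
\]
This proves \eqref{eq:mart}.

\emph{Step 4: splitting the entropy.}
We have $\E[y_j\mid\cF_{j-1}] = a_j(x_j + U_j)$. By \eqref{eq:gibbs} and the equality case of \eqref{eq:chain},
\[
H(Q\mid P)/n \geq \sum_ja_j\,\E\Lambda^*(x_j + U_j).
\]
By Lemma~\ref{lem:basic}(ii), this implies $\sum_ja_j|x_j| \leq C$. Put $x := \sum_ja_jx_j$, and let $\theta_0$ be the maximizer in $\Lambda_L^*(x)$. Then $\Lambda(\theta_0) \leq C$.

Let $\theta_j$ be the Euclidean projection of $U_j$ onto the ball of radius $4L$. Since $Bn^{-1/4} \leq \beta^{-19}$, Lemma~\ref{lem:typical} shows that $\theta_j\in4L\,\cG(\theta_0)$ outside an event of probability at most $e^{-\beta^2}$. On that event we redefine $\theta_j := 0$. By Lemma~\ref{lem:quad}(ii),
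\[
\Lambda^*(x_j + U_j) \geq \ip{\theta_0 + \theta_j}{x_j + U_j} - \Lambda(\theta_0) - |\theta_j|^2/2 - o(1).
\]
Here $\E U_j = 0$ and $\E|\ip{\theta_j}{x_j}| \leq \E|\ip{U_j}{x_j}| = o(1)\,|x_j|$. Outside the exceptional event,
\[
\ip{\theta_j}{U_j} - |\theta_j|^2/2 \geq \chi(U_j), \qquad \chi(u) := \tfrac12|u|^21_{\{|u|\leq4L\}} + 2L|u|1_{\{|u|>4L\}} .
\]
Since $\chi(u) \leq 2L|u|$ and $\E|U_j|^2 \leq d$, the exceptional event contributes at most $2L(de^{-\beta^2})^{1/2} = o(1)$ to $\E\chi(U_j)$. Summing over $j$, we obtain
\begin{equation}\label{eq:step4}
H(Q\mid P)/n \geq \Lambda_L^*(x) + \sum_ja_j\,\E\chi(U_j) - o(1).
\end{equation}

\emph{Step 5: construction of $Y$.}
Put
\[
\hat U_j := U_j1_{\{|U_j|\leq4L\}} - \E[U_j1_{\{|U_j|\leq4L\}}], \qquad Y := \frac1n\sum_j(\zeta_j + n_j\hat U_j).
\]
Each $\hat U_j$ is centered and $CBn^{-1/4}$-diffuse. Since $|\hat U_j| \leq 8L$, the moment bound extends to $q > n$. Hence $Y\in\cY(CB^2n^{-1/2})\subseteq\cY(s)$.

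Given $\cF_{j-1}$, the vector $\zeta_j + n_j\hat U_j$ has law $N(n_j\hat U_j, n_jI_d)$. So \eqref{eq:chain} and the data processing inequality give $D(Y) \leq \sum_ja_j\E|\hat U_j|^2/2$. Since $U_j$ is centered, $\E|U_j - \hat U_j| \leq 2\E[|U_j|1_{\{|U_j|>4L\}}]$. It follows that
\begin{equation}\label{eq:step5}
D(Y) + L\sum_ja_j\E|U_j - \hat U_j| \leq \sum_ja_j\E\chi(U_j).
\end{equation}
Finally,
\[
\sum_jy_j - (x + Y) = \sum_j(\Delta_j - a_jU_j) + \sum_j(y_j' - \zeta_j/n) + \sum_ja_j(U_j - \hat U_j).
\]
Combining this identity with \eqref{eq:step1}, \eqref{eq:cltsum}, \eqref{eq:mart}, \eqref{eq:step4}, and \eqref{eq:step5} yields
\[
\Psi_n(F) \leq \E F(x + Y) - \Lambda_L^*(x) - D(Y) + o(1).
\]
By \eqref{eq:infconv}, there is $x'$ with $\E F(x + Y) - \Lambda_L^*(x) \leq \E F(x' + Y) - \Lambda^*(x')$. Hence $\Psi_n(F) \leq V + o(1)$.

\medskip\noindent\textbf{Lower bound.}
The choice $(x,Y) = (0,Z_n)$ shows that $V \geq -M$. It therefore suffices to consider $x$ and $Y\in\cY(s)$ with $\Lambda^*(x) + D(Y) \leq 2M + 1$. In particular, $|x| \leq C$. We now define the variables $U_j$, $\zeta_j$, and $\theta_j$ anew.

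\emph{Step 6: $Y$ as Gaussian noise plus a drift.}
Let $g_j\sim N(0,n_jI_d)$ be independent of each other and of $Y$. Put
\[
\xi_j := n_jY + g_j - a_j\sum_kg_k .
\]
Then $\sum_j\xi_j = nY$. The conditional law of $(\xi_j)_j$ given this sum is the same as for independent $N(0,n_jI_d)$ vectors. So the relative entropy of $(\xi_j)_j$ with respect to such vectors is $nD(Y)$.

Let $U_j := \E[\xi_j\mid\xi_1,\ldots,\xi_{j-1}]/n_j$. By Jensen's inequality $U_j\in\cY(s + 1/n_j)$, so $U_j$ is $Cn^{-1/8}$-diffuse. By \eqref{eq:gibbs} and \eqref{eq:chain},
\begin{equation}\label{eq:drift}
\sum_ja_j\E|U_j|^2/2 \leq D(Y).
\end{equation}
Couple $\xi_j$ with $\zeta_j\sim N(0,n_jI_d)$ sequentially, as in Step 2 but optimally for $W_2$. Orthogonality of martingale differences and \eqref{eq:T2} give
\begin{equation}\label{eq:gaussmart}
\E\Big|Y - \frac1n\sum_j\zeta_j - \sum_ja_jU_j\Big|^2 \leq \frac1{n^2}\sum_j\E|\xi_j - \zeta_j|^2 \leq \frac{4D(Y)}{B} = o(1).
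\end{equation}

\emph{Step 7: transferring the drift to the data.}
Let $u_j := x + U_j1_{\{|U_j|\leq2L\}}$. Let $\theta_j$ be the maximizer in $\Lambda_L^*(u_j)$, and put $u_j' := \nabla\Lambda(\theta_j)$. These vectors are determined by the earlier blocks, and $\Lambda(\theta_j) \leq C$.

In block $j$, draw vectors $X_i'$ given $\zeta_j$ according to Lemma~\ref{lem:clt}. Then, independently for each $i$, draw $X_i''$ given $X_i'$ according to Lemma~\ref{lem:transport}(ii) with $\theta = \theta_j$. Given the earlier blocks, the pairs $(X_i', X_i'')$ are i.i.d. Conditionally, $X_i''$ has mean $u_j'$ and relative entropy $\Lambda^*(u_j')$ with respect to $P_1$.

The vectors $X_i'' - X_i' - u_j'$ are martingale differences with second moments at most $C\psi^2 = o(n)$. Together with Lemma~\ref{lem:clt} and \eqref{eq:gaussmart}, this shows that the average $\bar X''_n$ satisfies
\[
\E\|\bar X_n'' - (x + Y)\| \leq \sum_ja_j\E\big[|u_j' - u_j| + |U_j|1_{\{|U_j|>2L\}}\big] + o(1).
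\]
By \eqref{eq:chain}, the law of $(X_i'')_i$ has relative entropy at most $\sum_jn_j\E\Lambda^*(u_j')$ with respect to $P_1^{\otimes n}$. Hence \eqref{eq:gibbs} and \eqref{eq:infconv} give
\[
\Psi_n(F) \geq \E F(x + Y) - \sum_ja_j\E\big[\Lambda_L^*(u_j) + L|U_j|1_{\{|U_j|>2L\}}\big] - o(1).
\]
Apply Lemma~\ref{lem:cost} to $u_j - x$, and note that $L|u| \leq |u|^2/2$ for $|u| > 2L$. By \eqref{eq:drift}, the last sum is then at most $\Lambda^*(x) + D(Y) + o(1)$. Hence $\Psi_n(F) \geq V - o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ldp}}]
Fix $M' \geq 2(M+1)$, and let $F(z) := -M'\min\{2\inf_{a\in A}\|z - a\|/\delta,\ 1\}$. Then
\[
\PP(\bar X_n\in A) \leq e^{n\Psi_n(F)} \leq \PP(\bar X_n\in A^\delta) + e^{-nM'}.
\]
Theorem~\ref{thm:laplace} with $s = n^{-1/4}$ gives $\Psi_n(F) \geq -J_n(A) - o(1)$. This proves the second inequality.

For the first inequality, we may suppose that $\rho_n(A) \leq M$. Theorem~\ref{thm:laplace} with $s = n^{-1/3}$ provides $x$ and $Y\in\cY(n^{-1/3})$ such that
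\[
\Lambda^*(x) + D(Y) + M'\PP(E^c) \leq \rho_n(A) + o(1), \qquad E := \{x + Y\in A^{\delta/2}\}.
\]
In particular, $\PP(E) \geq 1 - (M+1)/M' \geq 1/2$. Let $Y_1$ have the law of $Y$ given $E$, and put $Y_2 := Y_1 - \E Y_1$. Conditioning at most doubles each moment. Hence $|\E Y_1| \leq Cn^{-1/6}$ and $Y_2\in\cY(Cn^{-1/3})\subseteq\cY(n^{-1/4})$. It follows that $x + Y_2\in A^\delta$ almost surely. Moreover,
\[
D(Y_2) = D(Y_1) - |\E Y_1|^2/2 \leq \big(D(Y) + n^{-1}\log2\big)/\PP(E).
\]
Thus $J_n(A^\delta) \leq \rho_n(A)/\{1 - (M+1)/M'\} + o(1)$. Since $M'$ can be arbitrarily large, the claim follows.
\end{proof}

\subsection{Proofs of Section~\ref{subsec:slope}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:slope}}]
For $A = \{\|z\| \geq t\}$ we have $A^\delta\subseteq\{\|z\| \geq t - \delta\}$. So Theorem~\ref{thm:ldp} gives $\rho_n\simeq J_n$, and hence $\rho_n\simeq f_n$. By the Gaussian Poincar\'e inequality, $\mathrm{Var}\|h + Z_n\| \leq 1/n$. Lemma~\ref{lem:clt} with $m = n$ then gives $\|h + \bar X_n\| = t_n + o_p(1)$. The claims follow because $\rho_n$ is nondecreasing.
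\end{proof}

\subsection{Proofs of Section~\ref{sec:cases}}
For fixed $\delta, M > 0$ and any $t$, let $\varphi(r) := -M\min\{(t - r)_+/\delta,\ 1\}$. Then
\begin{equation}\label{eq:conv1}
\rho_n(t - \delta)\wedge M - o(1) \leq -\Psi_n(\varphi(\|\cdot\|)) \leq \rho_n(t).
\end{equation}
Likewise, for any function $\tau:\R^d\to\R$,
\begin{equation}\label{eq:conv2}
\inf_{\tau(x)\geq t-\delta}\Lambda^*(x)\wedge M \leq -\sup_x\{\varphi(\tau(x)) - \Lambda^*(x)\} \leq \inf_{\tau(x)\geq t}\Lambda^*(x).
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sandwich}}]
For the lower bound, take $Y = Z_n$ in Theorem~\ref{thm:laplace}. For the upper bound, take nearly optimal $x$ and $Y\in\cY(n^{-1/4})$, so that $|x| \leq C$. By \eqref{eq:T2}, there is a coupling $Y = Z_n + U$ with $\E|U|^2 \leq 2D(Y)$. As a difference of diffuse vectors, $U$ is $Cn^{-1/8}$-diffuse. Lemma~\ref{lem:cost} gives
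\[
\Psi_n(F) \leq \E\big[F(x + U + Z_n) - \Lambda_L^*(x + U)\big] + o(1).
\]
By \eqref{eq:infconv}, the integrand is at most $\sup_z\{F(z + Z_n) - \Lambda^*(z)\}$. This proves \eqref{eq:sandwich}.

Now take $F = \varphi(\|\cdot\|)$. Since $\|x + Z_n\| \leq \|x\| + \|Z_n\|$ and $\mathrm{Var}\|Z_n\| \leq 1/n$, the right side of \eqref{eq:sandwich} is at most $\sup_x\{\varphi(\|x\| + w_n) - \Lambda^*(x)\} + o(1)$. For each $x$ there is $|\theta| \leq 1$ with $\|x + Z_n\| \geq \|x\| + \ip{\theta}{Z_n}$. So the left side is at least $\sup_x\{\varphi(\|x\|) - \Lambda^*(x)\} - o(1)$. We conclude with \eqref{eq:conv1} and \eqref{eq:conv2}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:l2}}]
Let $t \geq 0$, let $(x,Y)$ be feasible for $J_n(t)$ with $D(Y) < \infty$, and put $c_k := n\E Y_k^2 \leq n^{3/4}$. Then
\[
t^2 \leq \E\|x + Y\|^2 = \|x\|^2 + n^{-1}\sum_k\lambda_kc_k .
\]
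Among centered laws with these variances, $D$ is minimized by independent Gaussian coordinates. The minimum is $(2n)^{-1}\sum_k(c_k - 1 - \log c_k)$. Hence $J_n \geq f_n$.

Conversely, suppose that $\|x\|^2 + n^{-1}\sum_k\lambda_kc_k \geq t^2$ and $0 < c_k \leq n^{3/4}$. Let $Y$ have independent $N(0,c_k/n)$ coordinates. Then $Y\in\cY(n^{-1/4})$ and $\mathrm{Var}\|x + Y\| \leq n^{-1/4}$. It follows that $\E\varphi(\|x + Y\|) = o(1)$. Theorem~\ref{thm:laplace} and \eqref{eq:conv1} now give $\rho_n\preceq f_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:l2}}]
By convexity, the optimal $c_k$ are equal. So $G_n(v) = g((v - \gamma)_+) + o(1)$, uniformly on bounded sets. Also $t_n^2 = |h|^2 + \gamma + o(1)$. Since $g$ is Lipschitz and $I_n$ is nondecreasing, the formula follows from Theorem~\ref{thm:slope} and Proposition~\ref{prop:l2}.

For log-concave laws, Lemma~\ref{lem:basic}(ii) gives $I_n(r) \geq c'r^2$ on $[0,1]$, with $c'$ absolute. By convexity of $g$,
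\[
g(|h|^2) - g(|h|^2 - r^2) \leq r^2g'(|h|^2) \leq r^2|h|^2/(2\gamma).
\]
So $r = 0$ is optimal if $|h|^2 \leq 1\wedge2c'\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lp}}]
Put $\Pi := R\Sigma^{1/2}/\sigma$, so that $\|\Pi\|_{op} \leq C$. The coordinates of $\Pi Z_n$ have standard deviations $\sigma_k \leq C/\sqrt n$, and $\sum_k\sigma_k^p \leq C\E\|Z_n\|^p \leq C$. Hence $\E\|\Pi Z_n\|_\infty^{2p} \leq C\sum_k\sigma_k^{2p}\to0$.

Let $|x| \leq C$ and $\varepsilon > 0$. At most $C/\varepsilon^2$ coordinates of $\Pi x$ exceed $\varepsilon$ in absolute value. On these coordinates, $\Pi Z_n$ has $\ell_p$-norm $o_p(1)$, uniformly in $x$. On the others, $\Pi x$ has $\ell_p$-norm at most $C\varepsilon^{1-2/p}$. Letting $\varepsilon\to0$, we get
\[
\sup_{|x|\leq C}\big|\,\|x + Z_n\| - (\|x\|^p + w_n^p)^{1/p}\big| = o_p(1).
\]
Since $\|h + Z_n\| = t_n + o_p(1)$, this gives the formula for $t_n$.

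Both suprema in \eqref{eq:sandwich} may be restricted to $\Lambda^*(x) \leq 2M$, and hence to $|x| \leq C$. For $F = \varphi(\|\cdot\|)$, both sides therefore equal $\sup_x\{\varphi((\|x\|^p + w_n^p)^{1/p}) - \Lambda^*(x)\} + o(1)$. We conclude with \eqref{eq:conv1} and \eqref{eq:conv2}.
\end{proof}

\section{Proofs of results in the supplementary materials}\label{sec:proofsaux}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:basic}}]
In case (b) of Assumption~\ref{as:law}, part (i) follows from the Gaussian Poincar\'e inequality. Gaussian concentration gives $\Lambda(\theta) \leq K^2|\theta|^2/2$, which implies (ii) and (iii). Part (iv) is the Clark--Ocone formula, with $b = K1_{[0,1]}$ and $X^\circ = 0$. Now let $X$ be log-concave.

(i) This is the bound $\psi^2 \leq C\log(2d)$ of \citet{Klartag23}.

(ii) The moment comparison is Borell's lemma \citep[see][]{BGVV}. Taking $q = 2$ gives the bound on $\Lambda$. Choosing $\theta = cu/|u|$ in the definition of $\Lambda^*(u)$ gives the last claim.

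(iii) Let $\theta\neq0$. The function $f(t) := t + \log\PP(\ip{\theta}{X} > t)$ is concave, and $\int_0^\infty e^f \leq e^M$. By Gr\"unbaum's inequality, $f(0) \geq -1$. With $t_1 := e^{M+2}$, these facts force $f(t_1) \leq -2$. By concavity, $f(t) \leq -t/t_1$ for $t \geq t_1$. So we may take $c = 1/(2t_1)$.

(iv) The stochastic localization of \citet{Eldan13}, in the form presented by \citet{KL}, gives
\[
X = \int_0^\infty A_t\,dW_t, \qquad A_t = \mathrm{Cov}(X\mid\cF_t), \qquad \|A_t\|_{op} \leq 1/t .
\]
It is also shown by \citet{KL} that
\[
\PP\Big(\sup_{t\leq t_0}\|A_t\|_{op} \geq 2\Big) \leq e^{-c/t_0} \qquad \text{for } t_0 \leq c/\log^2(2d).
\]
Take $t_0 = \beta^{-3}$. Let $b(t) := 2$ for $t \leq t_0$ and $b(t) := 1/t$ otherwise, and put $\Gamma_t := A_t1\{\|A_t\|_{op} \leq b(t)\}$. The remainder $X^\circ = \int(A_t - \Gamma_t)\,dW_t$ is uncorrelated with $\int\Gamma_t\,dW_t$. Since $\|A_t\|_F^2 \leq \E[|X|^4\mid\cF_t]$, Cauchy--Schwarz gives
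\[
\E|X^\circ|^2 \leq (\E|X|^8)^{1/2}e^{-c\beta^3/2} \leq Cd^2e^{-c\beta^3/2} \leq n^{-2}. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:typical}}]
We first iterate the Poincar\'e inequality along Appell polynomials, a device also used by \citet{LL}. For a symmetric tensor $T$ of order $j \geq 1$, write $T[u]$ for its contraction with a vector $u$. The polynomial $\ip{\mathsf{A}_j}{T}$ has mean zero, and its $i$th partial derivative is $j\ip{\mathsf{A}_{j-1}}{T[e_i]}$. By induction,
\begin{equation}\label{eq:appell}
\|\ip{\mathsf{A}_j(X)}{T}\|_{L^2} \leq j!\,\psi^j\,\|T\|_F .
\end{equation}
By duality, $\|\E[f(X)\mathsf{A}_j(X)]\|_F \leq j!\,\psi^j\|f(X)\|_{L^2}$ for every $f$. Expanding the identity $\E[\ip{u}{X}e^{\ip{v}{X} - \Lambda(v)}] = \ip{u}{\nabla\Lambda(v)}$ in $v$ shows that $\kappa_j[u] = \E[\ip{u}{X}\mathsf{A}_{j-1}(X)]$. Hence
\begin{equation}\label{eq:cum}
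\|\kappa_j[u]\|_F \leq j!\,\psi^{j-1}|u| .
\end{equation}

Let $k$ be an even integer in $[2\beta^2, 3\beta^2]$, and let $\theta'$ be an independent copy of $\theta$. For even $q \leq Nk$, diffuseness gives
\begin{equation}\label{eq:overlap}
\|\E\theta^{\otimes q}\|_F = (\E\ip{\theta}{\theta'}^q)^{1/2} \leq \varepsilon^q, \qquad \varepsilon := \big(C\beta^{-19}\sqrt{Nk}\big)^{1/2} \leq C\beta^{-13/2}.
\end{equation}
Note that $\psi^2\varepsilon\sqrt N \leq C\beta^{-1/2} \leq 1/e$.

Fix $3 \leq j \leq N$. Let $S(\theta)$ be the symmetric matrix obtained by contracting $\kappa_j$ with $j - 2$ copies of $\theta$. Since $k$ is even and $|\theta| \leq 1$, Jensen's inequality gives
\[
\ip{\kappa_j}{\theta^{\otimes j}}^k = \ip{\theta}{S(\theta)\theta}^k \leq \ip{\theta}{S(\theta)^k\theta}.
\]
View $\kappa_j$ as a linear map $\R^d\to\R^d\otimes(\R^d)^{\otimes(j-2)}$. Apply this map $k$ times, always to the first factor. By \eqref{eq:cum}, the resulting map has operator norm at most $(j!\psi^{j-1})^k$. Its domain has dimension $d$. As a tensor $T$ of order $q = (j-2)k + 2$, it therefore satisfies
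\[
\|T\|_F \leq \sqrt d\,(j!\psi^{j-1})^k, \qquad \ip{T}{\theta^{\otimes q}} = \ip{\theta}{S(\theta)^k\theta}.
\]
The point is that $\sqrt d$ is not raised to the power $k$. By \eqref{eq:overlap} and Markov's inequality, \eqref{eq:G1} fails for this $j$ with probability at most
\[
\sqrt d\,\big(\psi^{j-1}(\varepsilon\sqrt N)^{j-2}\big)^k \leq \sqrt d\,(\psi^2\varepsilon\sqrt N)^{(j-2)k} \leq \sqrt d\,e^{-k}.
\]

For \eqref{eq:G2}, put $f := \ip{\theta_0}{\cdot}^a$ and $T := \E[f(X)\mathsf{A}_j(X)]$. By the dual form of \eqref{eq:appell} and by \eqref{eq:overlap},
\[
\E\ip{T}{\theta^{\otimes j}}^k \leq \|T\|_F^k\,\varepsilon^{jk} \leq \big(j!\,(\psi\varepsilon)^j\|f(X)\|_{L^2}\big)^k .
\]
So \eqref{eq:G2} fails for the pair $(a,j)$ with probability at most $e^{-k}$. The union bound gives a total of $(N\sqrt d + N^2)e^{-k} \leq e^{-\beta^2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:quad}}]
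(i) Let $\xi := \ip{\theta}{X}$, let $q \leq N$ be even, and put $r := \sqrt q/2$. The moment-cumulant formula and \eqref{eq:G1} give
\[
\E\xi^q \leq q!\,r^{-q}\exp\Big(\sum_{j=2}^q\frac{|\ip{\kappa_j}{\theta^{\otimes j}}|}{j!}\,r^j\Big) \leq q!\,r^{-q}e^{3r^2/2} \leq (C\sqrt q)^q .
\]
By Lemma~\ref{lem:basic}(ii), it follows that $\|\xi\|_{L^q} \leq C(\sqrt q + q/\sqrt N)$ for all $q \geq 2$. Since $\xi$ is centered, the claim follows by summing the exponential series.

(ii) One of the two vectors $\theta_0$ and $\theta_0 + \tilde\theta$, say $\theta_1$, satisfies $\Lambda((1+c)\theta_1) \leq C$ by Lemma~\ref{lem:basic}(iii). The vectors $(1 + c/2)(\theta_1\pm\tilde\theta)$ are convex combinations of $(1+c)\theta_1$ and a bounded multiple of $\tilde\theta$. By part (i), $\Lambda$ is bounded at these vectors. Hence both $e^{\ip{\theta_0}{X}}$ and $e^{\ip{\theta_0 + \tilde\theta}{X}}$ are uniformly integrable.

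Consider any sequence of admissible laws and vectors. Pass to a subsequence along which $(\ip{\theta_0}{X}, \ip{\tilde\theta}{X})$ converges in law to a pair $(\xi_0,\xi)$. The tails are uniformly exponential, so all moments converge, and they determine the limit.

By \eqref{eq:G1}, $\xi$ is centered Gaussian with variance $\lim|\tilde\theta|^2$. Next, $\ip{\mathsf{A}_j(X)}{\tilde\theta^{\otimes j}}$ is a monic polynomial of degree $j$ in $\ip{\tilde\theta}{X}$. Its coefficients are polynomials in the moments of $\ip{\tilde\theta}{X}$. In the limit we obtain monic polynomials $h_j$ such that, by \eqref{eq:G2},
\[
\E[\xi_0^a\,h_j(\xi)] = 0 \qquad \text{for all } a \geq 0,\ j \geq 1 .
\]
Thus all mixed moments factorize, and $\xi_0$ and $\xi$ are independent. The claim now follows from uniform integrability.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:decomp}}]
Let $\pi$ be the uniform law on the points of $\Theta$ that have not yet been decomposed, and put $s_1 := \beta^{-38}$. Let $v$ maximize $\phi(v) - s_1|v|^2/2$, where $\phi(v) := \log\int e^{\ip{v}{\theta}}d\pi$. Put $d\pi' := e^{\ip{v}{\theta} - \phi(v)}d\pi$.

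The mean of $\pi'$ is $\theta_0 := s_1v$, which lies in the unit ball. Since $\phi(v) \geq 0$, we have $d\pi'/d\pi \leq e^{|v|} \leq e^{1/s_1}$. By maximality, $\theta - \theta_0\in\cY(s_1)$ under $\pi'$. Apply Lemma~\ref{lem:typical} to $(\theta - \theta_0)/2$, and apply Chebyshev's inequality to $\ip{\theta - \theta_0}{x}$. This shows that $\theta_0$ gives the required decomposition with $\pi'$-probability at least $1/2$.

So $\theta_0$ serves at least a fraction $e^{-1/s_1}/2$ of the remaining points. Add it to $\cN$, remove these points, and repeat. The procedure stops after at most $1 + 2e^{1/s_1}\log\#\Theta \leq \exp(\beta^{40})$ steps.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cost}}]
If $|U| > 2L$, then $\Lambda_L^*(x + U) \leq \Lambda^*(x) + L|U| \leq \Lambda^*(x) + |U|^2/2$.

If $|U| \leq 2L$, the maximizer in $\Lambda_L^*(x + U)$ lies in the set $\{|\theta| \leq L,\ \Lambda(\theta) \leq L(M + 2L)\}$. Choose a $(1/n)$-net of the graph of $\Lambda$ over this set. The logarithm of its size is at most $(d+1)\log(Cn) \leq e^{2\beta}$. Restricting $\theta$ to the net changes the maximum by $O(1/n)$.

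Apply Lemma~\ref{lem:decomp} after dividing the net by $L$. This gives $\theta = \theta_0 + \tilde\theta$ with $\theta_0\in L\cN$, $\tilde\theta\in2L\,\cG(\theta_0)$, and $\ip{\tilde\theta}{x} = o(1)$. By Lemma~\ref{lem:quad}(ii),
\begin{align*}
\ip{\theta}{x + U} - \Lambda(\theta) &= \{\ip{\theta_0}{x} - \Lambda(\theta_0)\} + \{\ip{\tilde\theta}{U} - |\tilde\theta|^2/2\} + \ip{\theta_0}{U} + o(1)\\
&\leq \Lambda^*(x) + |U|^2/2 + L\max_{v\in\cN}|\ip{v}{U}| + o(1).
\end{align*}
Using moments of order $\lceil\beta^{40}\rceil$, the expectation of the maximum is at most $Cn^{-1/8}\beta^{20} = C\beta^{-5}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:transport}}]
(i) By \citet{BL}, the Poincar\'e inequality implies $\E\exp\{(f(X) - \E f(X))/\psi\} \leq 3$ for all $1$-Lipschitz $f$. Integrating out one summand at a time gives the bound $3^m$ under $P_m$. By \eqref{eq:gibbs},
\[
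\int f\,d\nu - \int f\,dP_m \leq \psi\,(H(\nu\mid P_m) + m\log3).
\]
The claim follows from Kantorovich duality.

(ii) Let $(X'', X')$ be a $W_1$-optimal coupling of $\nu$ and $P_1$. Suppose that the event $\{|X'' - X'| > r\}$ has probability $u > 0$. Conditionally on this event, the two marginals have $P_1$-densities at most $(d\nu/dP_1)/u$ and $1/u$.

By Lemma~\ref{lem:basic}(iii), both densities have $L^{1+c}(P_1)$-norm at most $C/u$. By Jensen's inequality, both relative entropies are at most $C(1 + \log(1/u))$. The conditioned coupling is still optimal. So part (i) and the triangle inequality give $r \leq C\psi(1 + \log(1/u))$. Hence $u \leq e^{1 - r/(C\psi)}$, and $\E|X'' - X'|^2 \leq C\psi^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clt}}]
We use the martingale embedding of \citet{EMZ}, with operator norm estimates. Take $m$ independent copies of the representation in Lemma~\ref{lem:basic}(iv), and put $V_t := m^{-1}\sum_i\Gamma_t^i(\Gamma_t^i)'$. On an extended probability space there is a Brownian motion $\tilde W$ with
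\[
\sum_iX_i = \sum_iX_i^\circ + \sqrt m\int V_t^{1/2}\,d\tilde W_t .
\]
Let $Z^\circ\sim N(0,\mathrm{Cov}(X^\circ))$ be independent of everything else. Then
\[
\zeta := \sqrt m\Big(Z^\circ + \int(\E V_t)^{1/2}\,d\tilde W_t\Big)
\]
has law $N(0,mI_d)$. The terms $\sum_iX_i^\circ$ and $\sqrt m\,Z^\circ$ have expected norm at most one.

Put $O_t := V_t^{1/2} - (\E V_t)^{1/2}$. Then $\|O_t\|_{op} \leq \|V_t - \E V_t\|_{op}^{1/2} \leq b(t)$. The matrix Hoeffding inequality \citep{Tropp} gives
\[
\PP\big(\|O_t\|_{op} > m^{-1/6}b(t)\big) \leq 2d\,e^{-m^{1/3}/8}.
\]
Let $\tilde O_t := O_t1\{\|O_t\|_{op} \leq m^{-1/6}b(t)\}$. By It\^o's isometry,
\[
m\,\E\Big|\int(O_t - \tilde O_t)\,d\tilde W_t\Big|^2 \leq Cm\,d^2\beta^3e^{-m^{1/3}/8} = o(1).
\]

To $\int\tilde O_t\,d\tilde W_t$ add the integral of $(m^{-1/3}b(t)^2I_d - \tilde O_t^2)^{1/2}$ against an independent Brownian motion. The sum has deterministic quadratic variation, so its law is $N(0, m^{-1/3}\int b^2\,I_d)$. The added term has conditional mean zero. By Jensen's inequality,
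\[
\sqrt m\,\E\Big\|\int\tilde O_t\,d\tilde W_t\Big\| \leq Cm^{1/3}\beta^{3/2}\sqrt n\,w_n \leq C\beta^{3/2}n^{5/6} = o(n^{9/10}). \qedhere
\]
\end{proof}

\end{document}
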